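# The Rademacher Complexity of Graph Regularization with Unlabelled Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph regularization ties each learning task to a prescribed vertex of a graph. We ask what it costs to place the tasks on the graph after seeing the data. For tasks with a common input distribution we give a formula for the Rademacher complexity which is sharp up to universal constants, for every graph and every covariance. It pairs the eigenvalues of the covariance with a "subgaussian spectrum" of the graph, which the Laplacian spectrum does not determine. For arbitrary bounded data, a single transport problem gives the order of the complexity up to a dimension free remainder.

## 1 Introduction

Maurer [13] bounded the Rademacher complexity of two schemes of linear multi-task learning. In subspace learning the classifiers share a low dimensional subspace, which may depend on the sample. In graph regularization [4] neighbouring tasks have nearby classifiers, and the graph has to be fixed beforehand.

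This paper gives the second scheme the freedom of the first. One may believe that the tasks vary along a line, over a grid or within a hierarchy, without knowing where any particular task belongs. *What is the complexity of graph regularization if only the shape of the graph is fixed in advance?*

Many methods learn task relations from data ([3], [8], [18]), but this question does not seem to have been studied. It is the main obstacle to a sharp analysis of learning a sparse graph: there are only $e^{O(m)}$ unlabelled trees or planar graphs on $m$ vertices, and each has up to $m!$ labellings.

### 1.1 Unlabelled graphs and Rademacher complexity

There are $m\ge2$ tasks, each with $n$ inputs $x_i^l$ in a real separable Hilbert space $H$. Random inputs $X_i^l$ are independent, and identically distributed within each task. A multi-task classifier is an array $V=(v^1,\dots,v^m)\in H^m$. The empirical Rademacher complexity of a class $\mathcal F$ is

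$$\hat{\mathcal R}^m_n(\mathcal F)(\mathbf x)=E_\sigma\sup_{V\in\mathcal F}\frac2{mn}\sum_{l=1}^m\sum_{i=1}^n\sigma_i^l\langle v^l,x_i^l\rangle ,$$

where the $\sigma_i^l$ are independent uniform signs. Up to a confidence term of order $(mn)^{-1/2}$, it bounds the excess of the task-averaged error over the empirical margin error, uniformly on $\mathcal F$ [13, Theorem 1].

For a positive semidefinite $m\times m$ matrix $S$, an array $y$ of $m$ vectors and a permutation $\pi$, write

$$|y|_S^2=\frac1m\sum_{l,r}S_{lr}\langle y^l,y^r\rangle,\qquad (\pi y)^l=y^{\pi(l)}.$$

Fix $B>0$ and a positive definite matrix $A$, and put $K=A^{-1}$ and $\tau=tr(K)/m$. Graph regularization is the case $A=L+\eta I$, where $L$ is a graph Laplacian and $\eta>0$. For inputs in the unit ball, the class $\{V:|V|_A\le B\}$ has complexity at most $2B\sqrt{\tau/n}$ [13]. We study its unlabelled version

$$\mathcal U_A=\{V:\min_\pi|\pi V|_A\le B\}.$$

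**Definition 1.** An array $y\in(\mathbb R^k)^m$ is *subgaussian* if $\frac1m\sum_le^{\langle t,y^l\rangle}\le e^{\|t\|^2/2}$ for all $t\in\mathbb R^k$. Set $\Gamma_0=0$ and

$$\Gamma_k=\max\{|y|_K^2:\ y\in(\mathbb R^k)^m\text{ subgaussian}\},\qquad\gamma_k=\Gamma_k-\Gamma_{k-1}.$$

We call $(\gamma_k)$ the *subgaussian spectrum* of $K$.

If the $k$ coordinates of $y$ were instead required to be orthonormal functions on the vertices, Ky Fan's principle would make $\gamma_k$ the $k$-th largest eigenvalue of $K$.

### 1.2 The order of the complexity

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Our main result is the following.

**Theorem 1.** *(I) Suppose that the inputs of all tasks are distributed as $X$, with $E\|X\|^2<\infty$. Let $c_1\ge c_2\ge\dots$ be the eigenvalues of $C=E[X\otimes X]$, and put*

$$\Phi=\tau\,tr(C)+\sum_j\gamma_jc_j .$$

*Then*

$$\lim_{n\to\infty}\sqrt n\,E\hat{\mathcal R}^m_n(\mathcal U_A)(\mathbf X)\asymp B\sqrt\Phi .$$

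*Suppose also that $E\cosh\langle t,X\rangle\le e^{b^2\langle Ct,t\rangle/2}$ for all $t$. Then the upper bound in*

$$b^{-2}B\sqrt{\Phi/n}\ \lesssim\ E\hat{\mathcal R}^m_n(\mathcal U_A)(\mathbf X)\ \lesssim\ bB\sqrt{\Phi/n}$$

*holds for every $n$. The lower bound holds if $n\ge\ln m$ and the law of $X$ is invariant under sign changes of its coordinates in an eigenbasis of $C$.*

*(II) Let $k\ge1$ be an integer. Let $\mathbf x$ be any data set in the unit ball for which every $\hat C_l=\frac1n\sum_ix_i^l\otimes x_i^l$ has operator norm at most $1/k$. Then*

$$\hat{\mathcal R}^m_n(\mathcal U_A)(\mathbf x)\lesssim\frac B{\sqrt n}\sqrt{\tau+\frac{\Gamma_k}k}.$$

*The reverse inequality holds if every task consists of $n/k\ge\ln m$ copies of each of the same $k$ orthonormal vectors.*

The second result needs no assumption beyond boundedness. Put

$$z^l=n^{-1/2}\sum_i\sigma_i^lx_i^l,$$

where the inputs are either fixed or random, and let $\nu$ be the average of the laws of $z^1,\dots,z^m$. Throughout, $J$ is a uniformly distributed vertex. For a random vector $Z$ coupled with $J$, we write $[Z]$ for the array $(E[Z\mid J=u])_{u=1}^m$. Define

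$$M=\sup\{\,|[Z]|_K:\ Z\sim\nu\text{ coupled with }J\,\}.$$

**Theorem 2.** *Let the inputs lie in the unit ball. Let $\mathcal R$ be the empirical complexity of $\mathcal U_A$ for fixed inputs, or its expectation for random inputs with arbitrary task distributions. Then*

$$\frac B{4\sqrt n}\left(M-12\sqrt\tau\right)\le\mathcal R\lesssim\frac B{\sqrt n}\left(M+\sqrt\tau\,\ln^{3/2}m\right).$$

### 1.3 Interpretation and earlier bounds

The first term of $\Phi$ is already present when the labels are known. The second is the price of not knowing them. Summation by parts gives

$$\sum_j\gamma_jc_j=\sum_k(c_k-c_{k+1})\Gamma_k,\tag{1}$$

so it suffices to know each $\Gamma_k$ up to constants.

**Proposition 1.** *Let $A=L+\eta I$, where $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. Put $\kappa_j=1/(\lambda_{j+1}+\eta)$ for $j<m$, and $\kappa_j=0$ otherwise.*

*(i) For every such graph,*

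$$\frac{\kappa_{m-1}}2\min(k,\lfloor\log_2m\rfloor)\le\Gamma_k\le\sum_{j\le\min(k,\lceil2\ln m\rceil)}\kappa_j,\qquad\Gamma_k\le2\int_0^\infty e^{-\eta t}\ln tr(e^{-tL})\,dt .$$

*(ii) For the torus $\mathbb Z_q^D$, $q\ge2$, with $\eta\le\lambda_2$, we have $\Gamma_k\asymp\min(k,D)/\lambda_2$.*

*(iii) If $m=2^D$, some weighted graph has the same Laplacian spectrum as $L$ and satisfies $\Gamma_k\le2\sum_{j=0}^{D-1}\kappa_{2^j}$ for all $k$.*

For $\eta\le\lambda_2$ the price is therefore of order $c_1/\lambda_2$ on a cycle and $(c_1+\dots+c_D)/\lambda_2$ on a $D$-dimensional torus. On an expander, where $\lambda_m\asymp\lambda_2$, the sum runs over the first $\log_2m$ eigenvalues of $C$.

We know of two earlier routes to a bound for $\mathcal U_A$. The first applies the union inequality of Maurer, Pontil and Romera-Paredes [15] to the $m!$ labellings. It gives part (II) with $\|K\|_\infty\ln m$ in place of $\Gamma_k$, and Lemma 1 below shows that $\Gamma_k\le2\|K\|_\infty\ln m$. The second encloses $\mathcal U_A$ in a class defined by singular values, such as a trace norm ball ([13], [14]).

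Both can lose unbounded factors. Take a torus of fixed dimension $D\ge3$, scaled so that $\lambda_2=\eta=1$. Let the inputs be uniform on the unit sphere of $\mathbb R^k$, $k\ge D$, so that $b=1$. As $m\to\infty$ we have $\tau\to0$, and Theorem 1 gives the order

$$\frac B{\sqrt n}\sqrt{\frac Dk}.$$

This is the limiting bound found in [13] for a $D$-dimensional *linear subspace*. The union bound diverges with $m$. A class defined by singular values contains all rotations of $\mathcal U_A$ in $\mathbb R^m$. By von Neumann's trace theorem and the law of large numbers, its squared complexity is asymptotically at least of order $B^2(nk)^{-1}\sum_{j\le k}\kappa_j$. Since $\kappa_j$ decays like $j^{-2/D}$, this route cannot give better than $k^{-1/D}$, where the true rate is $k^{-1/2}$.

The bound for labelled graphs depends on the Laplacian spectrum alone. No such bound can be sharp for $\mathcal U_A$. Take the hypercube with $m=2^D$, $D\ge2$, and $\lambda_2=\eta=1$. Its eigenvalues are $s=0,\dots,D$ with multiplicities $\binom Ds$, so $\tau\le2/D$, while $\Gamma_D\asymp D$. At most $(D+1)^s$ eigenvalues are $\le s$, so $\kappa_{2^j}\le(1+j/\log_2(D+1))^{-1}$. The cospectral graph in (iii) thus has $\Gamma_D\lesssim\ln^2D$. For spherical inputs in $\mathbb R^D$ and $n\ge\ln m$, the two complexities differ by a factor $\gtrsim\sqrt D/\ln D$.

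Theorem 2 says that when $\tau\ln^3m$ is small, the order of the complexity depends on the data only through the pooled law $\nu$. In contrast to subspace learning, the pooled *covariance* is not enough. Split the vertices into $k\ge2$ equal blocks, let $\Pi$ average over the blocks, and let $A=\Pi+m(I-\Pi)$ with $m\gg k^2$. By Lemma 1, $\tau+\Gamma_k/k\lesssim(\ln k)/k$. If all inputs of the tasks in block $j$ equal $e_j$, the pooled covariance is $I/k$. Yet $M\gtrsim1$: send $Z=\xi e_j$ to a random vertex of block $j$ when $\xi>0$, and to a uniformly random vertex otherwise.

The quantity $M$ is a maximal cross-covariance, as in Gromov–Wasserstein alignment, for which [19] gives dimension dependent estimation rates. Couplings of a Gaussian process with an index of prescribed law go back to Fernique. Liu [11] related them to permutation invariant processes, and van Handel [7] deduced the comparison theorem used below. The duality between stationary processes and subgaussian systems has a precedent in Marcus and Pisier [12].

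Section 2 collects tools. Sections 3 and 4 treat Gaussian vectors, and Section 5 deduces Theorem 1. Sections 6 and 7 prove Theorem 2 and Proposition 1.

## 2 Definitions and Gaussian tools

Define $N(y)=\max_\pi|\pi y|_K$. The Cauchy–Schwarz inequality and its equality case give

$$\hat{\mathcal R}^m_n(\mathcal U_A)(\mathbf x)=\frac{2B}{\sqrt n}E_\sigma N(z).\tag{2}$$

Let $P$ be the projection of $\mathbb R^m$ onto the vectors with mean zero. Put $K_0=PKP$, and define $N_0$ from $K_0$ in the same way. Write $\bar y=\frac1m\sum_ly^l$. Since $\|K\|_\infty\le m\tau$,

$$N(y)^2,\ N_0(y)^2\le\tau\sum_l\|y^l\|^2,\qquad|N(y)-N_0(y)|\le\sqrt{m\tau}\,\|\bar y\|.\tag{3}$$

Applying the same linear contraction to every entry of $y$ does not increase $|y|_K$. Projection and monotone convergence therefore allow us to take $H$ finite dimensional. In Theorem 1 (I) we project onto leading eigenvectors of $C$.

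**Lemma 1.** *A subgaussian array $y$ satisfies $\bar y=0$ and $\frac1m\sum_ly^l\otimes y^l\preceq I$. For every probability vector $p$,*

$$\Big\|\sum_lp_ly^l\Big\|^2\le2\ln\Big(m\sum_lp_l^2\Big).$$

*The sequence $(\Gamma_k)$ is nondecreasing and subadditive, and $0<\Gamma_1\le\Gamma_k\le2\|K\|_\infty\ln m$.*

*Proof.* The first statement follows by expansion at $t=0$. With $t=\sum_lp_ly^l$, Jensen's inequality gives

$$\|t\|^2-\ln\Big(m\sum_lp_l^2\Big)\le\sum_lp_l\ln\frac{e^{\langle t,y^l\rangle}}{mp_l}\le\frac{\|t\|^2}2 .$$

In particular $\|y^l\|^2\le2\ln m$, which bounds $\Gamma_k$. Small multiples of centered arrays are subgaussian, so $\Gamma_1>0$. Finally $|y|_K^2$ is additive over coordinates, and deleting coordinates or appending zeros preserves subgaussianity. □

For a compact subset $T$ of a Euclidean space, let $w(T)=E\sup_{t\in T}\langle t,\xi\rangle$ with $\xi$ standard normal. Call a set *$s$-small* if it has at most $2^{2^s}$ points when $s\ge1$, and one point when $s=0$. Let $e_s(T)$ be the least radius for which balls around an $s$-small subset of $T$ cover $T$. We use three known results.

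**Theorem 3.** *(i) (Talagrand [16]) $w(T)\asymp\inf\sup_{t\in T}\sum_{s\ge0}2^{s/2}d(t,T_s)$, where the infimum is over sequences of $s$-small sets $T_s\subseteq T$.*

*(ii) (Fernique [6]) If a group of orthogonal maps acts transitively on $T$, then $\sum_{s\ge0}2^{s/2}e_s(T)\lesssim w(T)$.*

*(iii) (van Handel [7, Corollary 1.2]) There is a universal constant $\alpha$ with the following property. If a random vector $Y$ satisfies $Ee^{\langle t,Y\rangle}\le e^{\|t\|^2/2}$ for all $t$, it can be coupled with a standard normal $\xi$ so that $Y=\alpha E[\xi\mid Y]$.*

We also use standard facts from [10]: Gaussian concentration, Chevet's inequality, the contraction principle, equivalence of moments for Gaussian and Rademacher sums, and monotonicity of Gaussian averages of convex functions in the covariance.

The core of Theorem 1 is the following estimate for a random quadratic assignment problem.

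**Theorem 4.** *If $G^1,\dots,G^m$ are independent centered Gaussian vectors with covariance $C$, then $EN(G)\asymp\sqrt\Phi$.*

## 3 The width of a union of orbits

The first step reduces the cost of relabelling a class to the cost of relabelling one of its members.

**Lemma 2.** *For a finite group $\mathcal G$ of orthogonal maps and a compact set $T$,*

$$w(\mathcal GT)\lesssim w(T)+\sup_{t\in T}w(\mathcal Gt).$$

*Proof.* Take nearly optimal sets $T_s$ in Theorem 3 (i). For every $t'\in T_s$ choose an $s$-small subset of $\mathcal Gt'$ attaining $e_s(\mathcal Gt')$. The union $S_{s+1}$ of these subsets is $(s+1)$-small. The set $S_1$ is a singleton, and we put $S_0=S_1$.

If $\{g_it\}$ is an $\epsilon$-net of $\mathcal Gt$, then $\{g_it'\}$ is an $(\epsilon+2\|t-t'\|)$-net of $\mathcal Gt'$. Taking $t'\in T_s$ nearest to $t$, we get for every $g\in\mathcal G$

$$d(gt,S_{s+1})\le\|t-t'\|+e_s(\mathcal Gt')\le3d(t,T_s)+e_s(\mathcal Gt).$$

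Multiply by $2^{s/2}$, sum over $s$, and apply Theorem 3 (i) and (ii). □

*Proof (of Theorem 4, upper bound).* Write $G^l=C^{1/2}\xi^l$ and

$$T=\{m^{-1}(C^{1/2}v^l)_l:|V|_A\le1\}\subset H^m.$$

Let $\mathcal G$ permute the $m$ entries. Then $EN(G)=w(\mathcal GT)$ and $w(T)=E|G|_K\le\sqrt{\tau\,tr(C)}$.

Fix $V$ with $|V|_A\le1$. Let $\pi$ be a random permutation maximizing $\sum_l\langle C^{1/2}v^l,\xi^{\pi(l)}\rangle$, and put $y^l=E\xi^{\pi(l)}$. This array is subgaussian, since

$$\frac1m\sum_le^{\langle t,y^l\rangle}\le E\frac1m\sum_le^{\langle t,\xi^{\pi(l)}\rangle}=E\frac1m\sum_le^{\langle t,\xi^l\rangle}=e^{\|t\|^2/2}.$$

The orbit belonging to $V$ has width $\frac1m\sum_l\langle v^l,C^{1/2}y^l\rangle\le|C^{1/2}y|_K$. If $y_{\le k}$ denotes the first $k$ coordinates of $y$ in the eigenbasis of $C$, then

$$|C^{1/2}y|_K^2=\sum_k(c_k-c_{k+1})\,|y_{\le k}|_K^2.\tag{4}$$

By (1) this is at most $\sum_j\gamma_jc_j$. Lemma 2 completes the proof. □

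## 4 One coupling for all dimensions

To reverse the last step we need a single array which nearly attains every $\Gamma_k$ in (4). Ordinary eigenspaces are nested, but the maximizers in Definition 1 have no evident nesting property, and concatenating them can destroy subgaussianity. We will represent them by Gaussian vectors and then make these vectors independent. Lemma 3 bounds the displacement this requires, and Lemma 4 bounds its effect on $|\cdot|_K$.

Write $\varphi_k$ for the standard normal density on $\mathbb R^k$. The next proof is the transport argument for the Prékopa–Leindler inequality (see [17]).

**Lemma 3.** *If $Y$ has density $f\varphi_k$ with $f\le\rho$, it can be coupled with a standard normal $Y'$ so that $Ee^{\|Y-Y'\|^2/8}\le\sqrt\rho$.*

*Proof.* Ornstein–Uhlenbeck smoothing preserves the hypothesis, and the conclusion passes to weak limits. So assume that $f$ is positive and smooth with bounded derivatives. Let $T$ be the Knothe map from $\varphi_k$ to $f\varphi_k$. Its Jacobian is triangular with positive diagonal, and

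$$\varphi_k(x)=f(Tx)\varphi_k(Tx)\det DT(x).$$

The map $S=(\mathrm{id}+T)/2$ is injective. The arithmetic-geometric mean inequality gives $\det DS\ge\sqrt{\det DT}$, and the parallelogram law gives $\varphi_k(Sx)=\sqrt{\varphi_k(x)\varphi_k(Tx)}\,e^{\|Tx-x\|^2/8}$. Hence

$$1\ge\int\varphi_k(Sx)\det DS(x)\,dx\ge\int f(Tx)^{-1/2}e^{\|Tx-x\|^2/8}\varphi_k(x)\,dx .$$

Take $Y=TY'$. □

**Lemma 4.** *There is a universal constant $\beta$ with the following property. If $y$ is a subgaussian array in any dimension and $\frac1m\sum_le^{\|y^l\|^2/2}\le e^d$ for an integer $d\ge1$, then $|y|_K^2\le\beta\Gamma_d$.*

*Proof.* For $f\in\mathbb R^m$ let $\|f\|_\psi=\inf\{s>0:\frac1m\sum_le^{f_l^2/s^2}\le2\}$. For arrays let $\|x\|_\psi=\sup_{\|t\|=1}\|(\langle t,x^l\rangle)_l\|_\psi$. By the equivalence of the usual definitions of subgaussian variables, $\|y\|_\psi\lesssim1$. Conversely, a fixed multiple of $Px/\|x\|_\psi$ is subgaussian, so

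$$|x|_{K_0}^2\lesssim\Gamma_k\|x\|_\psi^2\qquad\text{for }x\in(\mathbb R^k)^m.\tag{5}$$

Write $y=y_0+y_1$, where $y_0$ keeps the entries of norm at most $2\sqrt d$ and $y_1$ keeps the others. Since $|y|_K=|y|_{K_0}$, it suffices to bound both parts in $|\cdot|_{K_0}$. Let $g$ be a standard normal vector.

For the large entries, $e^{\|y^l\|^2/4}\le e^{\|y^l\|^2/2-d}$. So the scalars $f_l=\|y_1^l\|\,\mathrm{sgn}\langle y_1^l,g\rangle$ satisfy $\|f\|_\psi\le2$. Also $E[f_lg]=E|g_1|\,y_1^l$. As in the little Grothendieck theorem, Bessel's inequality applied to the entries of $K_0^{1/2}f$ gives

$$|y_1|_{K_0}^2\lesssim E|f|_{K_0}^2\lesssim\Gamma_1 .$$

For the small entries, consider the seminorm $h(g)=\|(\langle g,y_0^l\rangle)_l\|_\psi$. Its Lipschitz constant is at most $\|y\|_\psi\lesssim1$. Jensen's inequality shows that $\|f\|_\psi\le\frac sm\sum_le^{f_l^2/s^2}$ for all $f$ and $s>0$. With $s=4\sqrt d$ this gives $Eh(g)\le4\sqrt{2d}$.

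Let $R$ be a standard Gaussian matrix with $d$ rows. Then $\|Ry_0\|_\psi\le2\max_th(R^*t)$, where $t$ runs over a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. Gaussian concentration and a union bound give $E\|Ry_0\|_\psi^2\lesssim d$. By (5),

$$d\,|y_0|_{K_0}^2=E|Ry_0|_{K_0}^2\lesssim d\,\Gamma_d .\qquad□$$

**Proposition 2.** *There is a sequence $Z=(Z_1,Z_2,\dots)$ of independent standard normal variables, coupled with $J$, such that $|[Z_{\le k}]|_K^2\gtrsim\Gamma_k$ for all $k$.*

*Proof.* Put $Q=\max(3,32\alpha^2\beta)$ and $k_1=1$. Let $k_{t+1}$ be the least $k$ with $\Gamma_k\ge Q\Gamma_{k_t}$, as long as one exists. By Lemma 1 this sequence is finite and $k_{t+1}>2k_t$. Thus $d_t=k_1+\dots+k_t\le2k_t$ and $\Gamma_{d_t}\le2\Gamma_{k_t}$.

We construct blocks $Z^{(t)}\in\mathbb R^{k_t}$ with three properties.

(a) The vector $(Z^{(1)},\dots,Z^{(t)})$ is standard normal.

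(b) Its conditional density given $J$ is at most $2^{d_t/2}\varphi_{d_t}(0)$.

(c) $|[Z^{(t)}]|_K^2\ge\Gamma_{k_t}/(8\alpha^2)$.

Let $W$ consist of the first $t-1$ blocks, and write $d=d_{t-1}$ and $k=k_t$. Take $y$ attaining $\Gamma_k$ and apply Theorem 3 (iii) to $y^J$. Drawing the normal vector from its conditional law given $y^J$, we obtain a standard normal $Y\in\mathbb R^k$ with $[Y]=y/\alpha$, which is conditionally independent of $W$ given $J$.

If $t=1$, put $Y'=Y$. Otherwise (b) bounds the joint density of $(Y,W)$ at $(x,w)$ by $2^{d/2}\varphi_d(0)\varphi_k(x)$. By (a), the conditional density of $Y$ given $W=w$ is then at most $2^{d/2}e^{\|w\|^2/2}\varphi_k$. Apply Lemma 3 conditionally on $W$. The couplings can be chosen measurably by taking optimal ones [17, Chapter 5]. This yields a standard normal $Y'$, independent of $W$, with

$$Ee^{\|Y-Y'\|^2/8}\le2^{d/4}Ee^{\|W\|^2/4}=2^{3d/4}\le e^d .$$

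Both $Y$ and $-Y'$ are standard normal, so the array $[Y-Y']/2$ is subgaussian by convexity. By Jensen's inequality it also meets the second hypothesis of Lemma 4. Since $\Gamma_d\le2\Gamma_k/Q$,

$$|[Y-Y']|_K\le2\sqrt{\beta\Gamma_d}\le\frac{\sqrt{\Gamma_k}}{2\alpha},\qquad\text{and so}\qquad|[Y']|_K\ge\frac{\sqrt{\Gamma_k}}{2\alpha}.$$

Set $Z^{(t)}=(Y'+g)/\sqrt2$, where $g$ is standard normal and independent of everything else. Then (a) and (c) hold. Given $(J,W)$, the new block has density at most $2^{k/2}\varphi_k(0)$, which gives (b).

After the last block, append independent normal variables. Given $k$, let $t$ be the largest index with $d_t\le k$. If $t$ is the last index, then $\Gamma_k<Q\Gamma_{k_t}$. Otherwise $k\le d_t+(k_{t+1}-1)$, and subadditivity gives $\Gamma_k\le(2+Q)\Gamma_{k_t}$. In both cases (c) proves the claim. □

The next lemma turns a coupling into an actual placement of the tasks. Its rounding step is a simple form of contention resolution (compare [5]).

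**Lemma 5.** *Let $z^1,\dots,z^m$ be independent and centered, with $E\|z^l\|^2\le1$, and define $M$ from the average of their laws. Then $M\le8EN(z)+12\sqrt\tau$.*

*Proof.* For a set $S$ of tasks, let $1_Sz$ be $z$ with the entries outside $S$ replaced by zero. We claim that

$$N_0(1_Sz)\le2N_0(z)+\sqrt{m\tau}\,\|\bar z\|.\tag{6}$$

We may assume that $S$ and $S^c$ are nonempty. Let $a$ and $a'$ be the means of $z$ over these two sets. The seminorm $N_0$ is permutation invariant and vanishes on constant arrays. Averaging over permutations of $S^c$, and then also of $S$, shows that $N_0(1_S(z-a'))$ and $N_0(1_S(a-a'))$ are at most $N_0(z)$. Now (6) follows from (3) and

$$1_Sz=1_S(z-a')-\frac{|S|}m1_S(a-a')+1_S\bar z .$$

Fix a coupling $(Z,J)$ and let $q(u\mid x)=\Pr(J=u\mid Z=x)$. Each task $l$ independently applies, with probability $1/2$, for a vertex drawn from $q(\cdot\mid z^l)$. The expected number of applicants for any vertex is $1/2$. Hence the probability $s_{lu}$ that no task other than $l$ applies for $u$ is at least $1/2$. If $l$ is the only applicant for $u$, accept it with probability $1/(2s_{lu})$.

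The expected vector placed at $u$, counting an empty vertex as zero, is

$$\frac14\sum_lE[z^lq(u\mid z^l)]=\frac14[Z]^u .$$

The placed array is a permutation of $1_Sz$, where $S$ is the set of accepted tasks. The array $[Z]$ is centered and $E\|\bar z\|\le m^{-1/2}$. So Jensen's inequality, (6) and (3) give

$$\tfrac14|[Z]|_K\le2EN_0(z)+\sqrt\tau\le2EN(z)+3\sqrt\tau .\qquad□$$

*Proof (of Theorem 4, lower bound).* Normalize $tr(C)=1$. Equivalence of moments gives $EN(G)\ge E|G|_K\gtrsim\sqrt\tau$, so Lemma 5 gives $M\lesssim EN(G)$. With $Z$ from Proposition 2, the vector $\sum_j\sqrt{c_j}Z_je_j$ has the law of $G^l$, where $(e_j)$ is the eigenbasis of $C$. By (4) and (1), $M^2\gtrsim\sum_j\gamma_jc_j$. □

## 5 From Gaussian vectors to data

*Proof (of Theorem 1, part (I)).* By the central limit theorem in Hilbert space, $z$ converges in law to $G$. By (3), $EN(z)^2$ stays bounded. Hence $EN(z)\to EN(G)$, and the first assertion follows from (2) and Theorem 4.

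Under the additional hypothesis, $Ee^{\langle t,z^l\rangle}\le e^{b^2\langle Ct,t\rangle/2}$ for every $n$. Theorem 3 (iii), applied to the whole array $b^{-1}C^{-1/2}z$, gives $EN(z)\le\alpha b\,EN(G)$. This is the upper bound.

For the lower bound, let $S^l=\sum_j\sqrt{c_j}S_j^le_j$, where the $S^l_j$ are independent and each is $n^{-1/2}$ times a sum of $n$ independent signs. The coordinates of $X$ satisfy $EX_j^4\lesssim b^4c_j^2$, so Hölder's inequality gives $E|X_j|\gtrsim b^{-2}\sqrt{c_j}$. By sign invariance we may condition on the signs of all coordinates and average out their moduli. Together with the contraction principle this gives $EN(z)\gtrsim b^{-2}EN(S)$. It remains to show that

$$EN(G)\lesssim EN(S)\qquad\text{for }n\ge\ln m.\tag{7}$$

Realize the signs in $S_j^l$ as the signs of independent standard normals $g_1,\dots,g_n$, and let $g=n^{-1/2}\sum_ig_i$ be the corresponding standardized coordinate of $G$. Given $g$, each $g_i$ is normal with mean $g/\sqrt n$ and variance at most one. So $E[S_j^l\mid g]$ is an odd function of $g$, whose modulus is at least $|g|/3$ when $|g|\le2\sqrt n$.

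Let $G'$ arise from $G$ by setting to zero the coordinates with $|g|>2\sqrt n$. Jensen's inequality and the contraction principle give $EN(G')\le3EN(S)$. Moreover $Eg^21_{|g|>2\sqrt n}\le\sqrt3e^{-n}\le2/m$. By (3) and equivalence of moments,

$$EN(G-G')\le\sqrt{2\tau\,tr(C)}=\sqrt{2E|S|_K^2}\lesssim EN(S).$$

This proves (7). □

In part (II) the tasks may occupy different subspaces, which destroys the permutation symmetry. We restore it with a common random projection, in the manner of the little Grothendieck inequality over the orthogonal group [1].

*Proof (of Theorem 1, part (II)).* Replacing signs by normal variables gives $EN(z)\lesssim EN(w)$, where the $w^l$ are independent centered Gaussians with covariances $\hat C_l$.

Let $R:H\to\mathbb R^k$ be an independent standard Gaussian matrix. Chevet's inequality gives

$$E\|R\hat C_l^{1/2}\|_\infty\le\sqrt{k\|\hat C_l\|_\infty}+\sqrt{tr(\hat C_l)}\le2 .$$

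So the event $\Omega_l=\{\|R\hat C_l^{1/2}\|_\infty\le24\}$ has probability at least $11/12$. Put $R_l=k^{-1/2}1_{\Omega_l}R$ and $D_l=E[R_l^*R_l]$.

For unit vectors $u$ we have $E\|Ru\|^4\le3k^2$, so the Cauchy–Schwarz inequality gives $D_l\succeq I/2$. Sign changes in an eigenbasis of $\hat C_l$ preserve $\Omega_l$ and the law of $R$, so $D_l$ is diagonal in that basis. Hence $D_l\hat C_lD_l\succeq\hat C_l/4$.

The map $F\mapsto k^{-1/2}E_R[R^*F]$, from square integrable $\mathbb R^k$-valued functions of $R$ to $H$, is the adjoint of an isometry and therefore a contraction. It sends $R_lw^l$ to $D_lw^l$ for every $l$. Consequently

$$EN(w)^2\le4EN\big((D_lw^l)_l\big)^2\le4EN\big((R_lw^l)_l\big)^2 .$$

Given $R$, the $R_lw^l$ are independent Gaussians in $\mathbb R^k$ with covariances at most $24^2I/k$. Theorem 4 with $C=I/k$ and equivalence of moments bound the right side by a constant times $\tau+\Gamma_k/k$.

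For the data in the last sentence of the theorem, $z$ is the array $S$ with $C=I/k$ and with $n/k$ in place of $n$. The reverse inequality follows from (7) and Theorem 4. □

## 6 Arbitrary bounded data

The lower bound of Theorem 2 is Lemma 5. For the upper bound we apply the Gaussian perturbation argument for margins [9] to matching numbers.

*Proof (of Theorem 2, upper bound).* Scale $K$ so that $\tau=1$. By (2) and (3) it suffices to bound $EN_0(z)$. Let $\phi_u=m^{-1/2}K_0^{1/2}e_u$, so that $\sum_u\|\phi_u\|^2\le1$ and $|y|_{K_0}=\|\sum_u\phi_u\otimes y^u\|$.

For $U\in\mathbb R^m\otimes H$, give the pair consisting of vertex $u$ and task $l$ the weight $\langle U,\phi_u\otimes z^l\rangle$. Let $F(U)$ be the largest total weight of a partial matching. Then $N_0(z)\le\sup_{\|U\|\le1}F(U)$.

*Step 1: $EF(U)\le2M$ for fixed $\|U\|\le1$.* Let $y^u$ be the expected vector assigned to $u$ by an optimal matching, counting an unmatched vertex as zero. Then $EF(U)\le|Py|_K$.

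Choose a uniform task $l$ and a uniform sign $\epsilon$, independently of $z$ and of each other. By symmetry $Z=\epsilon z^l$ has law $\nu$. If $l$ is matched, let $J$ be its partner when $\epsilon=1$, and an independent uniform vertex when $\epsilon=-1$. This gives each vertex probability at most $1/m$. If $l$ is unmatched, draw $J$ independently from the distribution that makes it uniform overall. Then $[Z]=Py/2$, which proves the claim.

*Step 2: discretization.* Let $\mu_a(U)$ be the largest size of a matching all of whose weights exceed $a$. The greedy matching, which takes pairs in order of decreasing weight, contains at least $\mu_a(U)/2$ such pairs for every $a>0$. So $\int_0^\infty\mu_a(U)\,da\le2F(U)$, and

$$\sum_{a\in2^{\mathbb Z}}a\,\mu_{a/2}(U)\le8F(U).\tag{8}$$

Put $\rho=1+2\sqrt{\ln m}$ and $\theta=\rho/\ln m$. Let $\mathcal D$ be the set of powers of two in $[1/(2m),\rho]$, so that $|\mathcal D|\lesssim\ln m$. Call a pair *$a$-short* if $\|\phi_u\|^2\|z^l\|^2\le\theta a$. Define $\tilde\mu_a$ like $\mu_a$, using only $a$-short pairs.

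Consider any matching and any $\|U\|\le1$.

- Pairs with $\|z^l\|>\rho$ contribute at most $\Theta=(\sum_l\|z^l\|^21_{\|z^l\|>\rho})^{1/2}$. The bounded difference inequality gives $\Pr(\|z^l\|>1+t)\le e^{-t^2/2}$, so $E\Theta\lesssim1$.
- Pairs of weight at most $1/m$ contribute at most $1$.
- Every other pair has weight in $(a,2a]$ for some $a\in\mathcal D$. If it is not $a$-short, its weight is at most $2\rho^2\|\phi_u\|^2/\theta$.

Therefore

$$F(U)\le\Theta+1+\frac{2\rho^2}\theta+2\sum_{a\in\mathcal D}a\,\tilde\mu_a(U).\tag{9}$$

*Step 3: uniformity in $U$.* Deleting one task lowers $\tilde\mu_a(U)$ by at most one, and at most $\tilde\mu_a(U)$ tasks have this effect. So $\tilde\mu_a(U)$ is a self-bounding function of the independent vectors $z^l$. Such a function $f$ satisfies $Ee^f\le e^{(e-1)Ef}$ [2].

Let $\Xi$ be an independent centered Gaussian in $\mathbb R^m\otimes H$ with covariance $s^2I$, where $s^2=a/(16\theta\ln m)$. Then

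$$\zeta_a=\ln E_\Xi\exp\big(\tilde\mu_a(\Xi)-2E_z\tilde\mu_a(\Xi)\big)$$

satisfies $E\zeta_a\le0$. The variational formula for relative entropy gives, simultaneously for all $\|U\|\le1$,

$$E_\Xi\tilde\mu_a(U+\Xi)\le2E_zE_\Xi\tilde\mu_a(U+\Xi)+\frac1{2s^2}+\zeta_a .$$

The perturbation adds to the weight of an $a$-short pair a centered normal variable of variance at most $a^2/(16\ln m)$. This variable is nonnegative with probability at least $1/2$, and it exceeds $a/2$ with probability at most $m^{-2}$. Hence

$$\tfrac12\tilde\mu_a(U)\le E_\Xi\tilde\mu_a(U+\Xi)\le\mu_{a/2}(U)+1 .$$

The last two displays give

$$a\,\tilde\mu_a(U)\le4aE_z\mu_{a/2}(U)+4a+16\theta\ln m+2a\zeta_a .$$

Sum over $a\in\mathcal D$, use (8) and Step 1, and substitute in (9). The resulting bound does not depend on $U$. Taking expectations,

$$EN_0(z)\lesssim M+\rho+\frac{\rho^2}\theta+\theta\ln^2m\lesssim M+\ln^{3/2}m .\qquad□$$

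## 7 The subgaussian spectrum of graphs

*Proof (of Proposition 1).* (i) For the lower bound let $d=\lfloor\log_2m\rfloor$. Place the points of $\{-1,1\}^d$ on $2^d\ge m/2$ vertices, place zero on the others, and keep $\min(k,d)$ coordinates. This array is subgaussian, and each coordinate is centered with mean square at least $1/2$.

Now let $y$ be any subgaussian array in $(\mathbb R^k)^m$. By Lemma 1 the matrix $Y=(\langle y^l,y^r\rangle/m)_{l,r}$ annihilates the constants and satisfies $0\preceq Y\preceq I$ and $tr(Y)\le\min(k,2\ln m)$. Since $|y|_K^2=tr(KY)$, the first upper bound follows.

The $l$-th row of $e^{-tL/2}$ is a probability vector with sum of squares $(e^{-tL})_{ll}$. Lemma 1 and concavity of the logarithm give

$$|y|_K^2=\int_0^\infty\frac{e^{-\eta t}}m\sum_l\|(e^{-tL/2}y)^l\|^2dt\le2\int_0^\infty e^{-\eta t}\ln tr(e^{-tL})\,dt .$$

(ii) The eigenvalues $\lambda_i'$ of one cycle factor are proportional to $\sin^2(\pi i/q)$, so the reciprocals of the nonzero ones have sum $\lesssim1/\lambda_2$. The heat trace of the torus is the $D$-th power of that of the cycle. Using $\ln(1+x)\le x$ in (i) gives $\Gamma_k\lesssim D/\lambda_2$. Part (i) also gives $\Gamma_k\le k/\lambda_2$.

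Conversely, the functions $u\mapsto\cos(2\pi u_j/q)$, $j\le\min(k,D)$, are independent, centered and bounded by one. By Hoeffding's lemma they form a subgaussian array. Each is an eigenfunction for $\lambda_2$ with mean square at least $1/2$.

(iii) Let $h_1,\dots,h_{m-1}$ be the orthonormal Haar vectors, ordered from coarse to fine, and put $L'=\sum_i\lambda_{i+1}h_i\otimes h_i$. This matrix has the required spectrum and zero row sums. Write $\lambda_I$ for the eigenvalue attached to the dyadic interval $I$. If $I$ is the smallest dyadic interval containing two vertices $l\ne r$, then

$$L'_{lr}=-\frac{\lambda_I}{|I|}+\sum_{I'\supsetneq I}\frac{\lambda_{I'}}{|I'|}<0,$$

because $\lambda_{I'}\le\lambda_I$. So $L'$ is the Laplacian of a weighted graph.

For subgaussian $y$, let $a_j$ be the mean squared norm of its averages over the $2^j$ dyadic intervals of level $j$. Lemma 1 gives $a_j\le2j\ln2$. Summation by parts yields

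$$|y|^2_{(L'+\eta I)^{-1}}\le\sum_{j=0}^{D-1}\kappa_{2^j}(a_{j+1}-a_j)\le2\ln2\sum_{j=0}^{D-1}\kappa_{2^j}.\qquad□$$

## 8 Conclusion

For tasks with a common input law, learning their positions on a graph adds one term to the squared complexity: the pairing of the covariance eigenvalues with the subgaussian spectrum. The results have three limitations.

- The universal constants are large, and we do not know the best power of $\ln m$ in Theorem 2.
- The lower bounds concern Rademacher complexity. They are not minimax lower bounds for a particular loss.
- The class $\mathcal U_A$ is in general not convex, and optimizing over it involves a quadratic assignment. Section 1.3 shows that relaxation by singular values can lose a power of the input dimension. We do not know whether some other tractable relaxation attains the order in Theorem 1.
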